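# Heat-Equation Limits and Exact Averaging Times for Lightly Sampled or Damped Greedy Gossip on Random Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the gain of sample greedy gossip (SGG) over randomised gossip on large random geometric networks, in two regimes. The network has $N$ uniform nodes in a square or rectilinear region, with radius $r\to0$ and $Nr^2\ge6\log N$. In the first regime the algorithm is unmodified, and the mean number of sampled neighbours is below a small absolute constant. In the second the sampling probability is arbitrary, and the averaging weight tends to zero, however slowly. In both, the nonlinear algorithm converges to a linear heat flow, uniformly over initial data of bounded norm. This gives the $\epsilon$-averaging time up to a factor $1+o(1)$, uniformly in $0<\epsilon\le1/2$. Sufficiently light sampling gives a strict gain, and the damped gain is an explicit function that saturates at $4$. For the unmodified algorithm with arbitrary sampling probability, including greedy gossip, the gain is shown to be bounded at every such accuracy in regions whose first two nonzero Neumann eigenvalues have ratio above $16$.

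**Index Terms.** Distributed averaging, sample greedy gossip, random geometric graph, hydrodynamic limit.

## I. Introduction

Gossip algorithms allow a network of sensors or robots to compute an average through pairwise exchanges. Their cost is dominated by communication, so a designer needs to know how much a better choice of partner is worth.

In randomised gossip [1], a waking node averages with a uniformly chosen neighbour. In greedy gossip [2], it chooses the neighbour whose value differs most from its own. Üstebay et al. showed that their bound for this rule improves on the randomised bound by at most the maximum degree, and suggested a gain of order $\log N$ on random geometric networks. Shin, He and Tsourdos [3] introduced SGG, which samples each neighbour with probability $p$ and chooses greedily within the sample. Their simulations on random geometric networks show little difference between $p=1/2$ and $p=1$. Related rules are used in distributed optimisation [4], [5].

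The analyses in [2] and [3] compare upper bounds obtained from a single iteration. They do not determine the actual gain, which is needed to decide whether the extra messages pay for themselves. Scaling limits can supply such constants. They have been studied for the state-independent averaging process [6] on the discrete torus [7], and for mean-field dynamics [8], [9]. Continuum limits of static energies on point clouds are also known [10], including energies built from local maxima [11]. None of these results covers SGG. Its choice of partner is discontinuous in the state, and each exchange creates fluctuations as large as the differences that guide the choice.

This paper obtains such a limit. Let $k$ be the limiting mean number of sampled neighbours and $\theta$ the averaging weight, so that $\theta=1/2$ in [1]–[3]. Two regimes are considered:

- **(A)** $\theta=1/2$ and $0\le k\le k_0$, where $k_0>0$ is a small absolute constant;
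- **(B)** $\theta\to0$ and $0\le k\le\infty$.

For the networks described in the abstract, SGG converges in both regimes to a heat equation with a diffusivity $\chi$ defined in Sec. II. Its averaging time is

$$T_{ave}(\epsilon)=(1+o(1))\,\frac{4N\log\epsilon^{-1}}{\theta\chi\lambda_1r^2},\tag{1}$$

uniformly in $0<\epsilon\le1/2$, where $\lambda_1$ is the first nonzero Neumann eigenvalue of the region. Randomised gossip with the same weight has $\chi=1$, so $\chi$ is the speed-up. To our knowledge, these are the first sharp asymptotics for greedy partner selection on geometric networks.

For $\theta=1/2$ and $k>k_0$ we do not obtain the exact limit. We do prove that the gain is bounded, for all $p$ and all $\epsilon\le1/2$, when $\lambda_2>16\lambda_1$.

The main new tool is a Lyapunov function that sorts the values in each small cell and matches them with the quantiles of a stationary fluctuation law. Comparison with a local equilibrium follows the strategy of Yau [12], and quadratic transport costs for collision dynamics go back to Tanaka [13]. Regime (B) builds on the subgradient interpretation in [2]. The passage to all accuracies uses cone conditions of the kind found in [14].

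Sec. II gives the model, Sec. III contains the analysis, and Sec. IV concludes.

## II. Algorithm and Network Model

### A. Sample Greedy Gossip

At each iteration a uniformly chosen node $s$ wakes up. Each neighbour joins a set $\mathcal A$ independently with probability $p$. If none joins, $\mathcal A$ consists of one uniform neighbour. Node $s$ chooses $t\in\mathcal A$ to maximise $|a_t-a_s|$, with ties broken at random. With $\alpha=a_t-a_s$, the update is

$$a_s\leftarrow a_s+\theta\alpha,\qquad a_t\leftarrow a_t-\theta\alpha,\qquad 0<\theta\le\tfrac12 .$$

Write $a(l)$ for the state after $l$ iterations and $\bar a$ for the average state. We use $\langle f,g\rangle=N^{-1}\sum_sf_sg_s$ and its norm $\|\cdot\|$. The error $\|a(l)-\bar a\|$ never increases. As in [3],

$$T_{ave}(\epsilon)=\sup_{a(0)\ne\bar a}\inf\left\{l:\Pr\left(\frac{\|a(l)-\bar a\|}{\|a(0)-\bar a\|}\ge\epsilon\right)\le\epsilon\right\}.$$

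### B. Network and Scaling

Let $\Omega\subset\mathbb R^2$ be a fixed connected Lipschitz domain of area one, made of finitely many squares of a square lattice. Let $\Delta$ be its Neumann Laplacian, and let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\Delta$. The unit square has $\lambda_1=\pi^2$.

The positions $x_1,\dots,x_N$ are independent and uniform in $\Omega$, and nodes within distance $r$ are neighbours. The parameters $r,p,\theta$ may depend on $N$. Throughout,

$$r\to0,\qquad Nr^2\ge6\log N,\qquad D:=\pi Nr^2,\qquad pD\to k\in[0,\infty].$$

Expectations are conditional on the positions, and the limits in the theorems hold in probability with respect to the positions.

One iteration corresponds to the macroscopic time

$$h=\frac{\theta r^2}{4N}.$$

For $f\in L^2(\Omega)$, let $(Pf)_s$ be the mean of $f$ over $\Omega\cap B(x_s,r)$. The adjoint $P^*$ spreads each node value over the same set.

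### C. The Two Diffusivities

Let $n=\max\{1,\mathrm{Poisson}(k)\}$, and let $z_1,z_2,\dots$ be independent and uniform in the unit disc. Put $Y_i=e\cdot z_i$ for a unit vector $e$. Then $Y_i$ has density $f_Y(y)=\frac2\pi\sqrt{1-y^2}$ and variance $1/4$. Define

$$\sigma(k)=4\,\mathbb E\max_{i\le n}Y_i^2,\qquad \sigma(\infty)=4 .$$

For $\theta=1/2$, fluctuations about the macroscopic profile must be included. Let $\xi_0,\xi_1,\dots$ be further independent variables with a symmetric law $\mu$, and put

$$\delta_i=Y_i+\xi_i-\xi_0,\qquad j=\arg\max_{1\le i\le n}|\delta_i|.$$

Call $\mu$ *stationary* if, for all bounded measurable $F$,

$$\mathbb E\big[F(\xi_0+\delta_j/2)+F(\xi_j-\delta_j/2)\big]=\mathbb E\big[F(\xi_0)+F(\xi_j)\big].\tag{2}$$

For a stationary law supplied by Lemma 3 below, define

$$\kappa(k)=4\,\mathbb E[\delta_jY_j].$$

That law has exponential tails, so (2) extends to $F(\xi)=\xi^2$ and gives $\kappa=2\mathbb E\delta_j^2>0$. Theorem 1 implies that, for $k\le k_0$, the value of $\kappa$ does not depend on which such law is chosen. We set $\chi=\kappa(k)$ in regime (A) and $\chi=\sigma(k)$ in regime (B).

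## III. Convergence Analysis

Let $\mathcal E(a)=r^{-2}\mathbb E\alpha^2$, for one iteration from the state $a$. That iteration lowers $\|a\|^2$ by $8(1-\theta)h\,\mathcal E(a)$ in expectation. Hence

$$\sum_{l\ge0}h\,\mathbb E\,\mathcal E(a(l))\le\tfrac14\|a(0)\|^2.\tag{3}$$

The letters $c,C$ denote positive constants independent of $N$.

### A. Network Estimates

Partition $\Omega$ into three nested families of equal squares:

- *boxes*, with side of order $\sqrt r$;
- *blocks*, with side at most $r/\sqrt5$ and asymptotic to it;
- *cells*, obtained by dividing each side of a block into $\lceil D^{1/4}\rceil$ parts.

A cell $Q$ has diameter $o(r)$. It holds $n_Q$ nodes, where $n_Q$ has mean $M=N|Q|\to\infty$. With probability tending to one,

$$\text{every block holds between }cD\text{ and }CD\text{ nodes},\qquad \sum_Q|n_Q-M|\le NM^{-1/4}.\tag{4}$$

The first claim follows from Chernoff's bound, since there are at most $N$ blocks and each has mean count at least $(6/5-o(1))\log N$. The second follows from Markov's inequality, since the sum has mean at most $NM^{-1/2}$.

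It therefore suffices to treat deterministic networks satisfying (4). All degrees are then of order $D$, and $P$ is uniformly bounded. Moreover $\langle Pf,Pg\rangle\to\int fg$, first for continuous $f,g$ and then, by density, for all $f,g\in L^2$.

Call a cell *good* if $|n_Q-M|\le M^{7/8}$. By (4), the other cells have area $o(1)$ and hold $o(N)$ nodes. For $f\in\mathbb R^N$, write $f_Q$ for its mean over the nodes in $Q$, and put $\hat f(x)=f_Q$ for $x\in Q$. A continuous function is identified with its vector of node values when it appears in $\langle\cdot,\cdot\rangle$ or $\|\cdot\|$.

**Lemma 1.** *There is a linear map $J:\mathbb R^N\to H^1(\Omega)$ with the following properties, uniformly in $f$.*

*(a) $\|Jf\|_2\le C\|f\|$, $\|\nabla Jf\|_2^2\le C\mathcal E(f)$, and*

$$\|f-PJf\|^2+\frac1N\sum_Q\sum_{s\in Q}(f_s-f_Q)^2+\sum_{Q\text{ good}}\int_Q(\hat f-Jf)^2\le Cr^2\mathcal E(f).$$

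*(b) For $\varphi\in C(\overline\Omega)$, $\langle f,\varphi\rangle=\int\varphi\,Jf+o(1)\big(\|f\|+\mathcal E(f)^{1/2}\big)$.*

*(c) Let $\psi_N\to\psi$ in $L^2(\Omega\times B(0,1))$. Suppose that $\psi_N(x,z)=0$ unless $B(x,r)\subset\Omega$ and both $x$ and $x+rz$ lie in good cells. Then*

$$\iint\psi_N\,\frac{\hat f(x+rz)-\hat f(x)}r\,dx\,dz=\iint\psi\;z\cdot\nabla Jf(x)\,dx\,dz+o(1)\,\mathcal E(f)^{1/2}.$$

*Proof.* A uniform member of $\mathcal A$ is a uniform neighbour of $s$, so

$$r^2\mathcal E(f)\ge \frac{c}{ND}\sum_{s\sim t}(f_s-f_t)^2.$$

Two blocks $K\sim K'$ with a common side form a clique. Writing $f_K$ for block means, (4) gives

$$\frac1N\sum_K\sum_{s\in K}(f_s-f_K)^2+r^2\sum_{K\sim K'}(f_K-f_{K'})^2\le Cr^2\mathcal E(f).$$

Assign to each block corner the mean of the adjacent values $f_K$, and let $Jf$ be the bilinear interpolant. Within distance $r$ of $K$, both $|Jf-f_K|$ and $r|\nabla Jf|$ are bounded by a constant times the sum of boundedly many nearby differences of block means. Together with $|Q|\le2n_Q/N$ for good cells, this proves (a).

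For (b), the cells that are not good contribute $o(1)\|f\|$ to both sides by Cauchy–Schwarz. On good cells, $n_Q/N=(1+o(1))|Q|$ and $\varphi$ oscillates by $o(1)$. Now apply (a).

For (c), write $\hat f=Jf+r\zeta$ on good cells and set $\zeta=0$ elsewhere, so that $\|\zeta\|_2^2\le C\mathcal E(f)$. Replace $\hat f$ by $Jf+r\zeta$ on the left. Both integrals are then linear functionals of the kernel, of norm at most $C\mathcal E(f)^{1/2}$. We may therefore assume that $\psi_N=\psi$ is smooth, with compact support in $x$. The left side equals

$$\int_0^1\!\!\iint\psi(x-\eta rz,z)\,z\cdot\nabla Jf(x)\,dx\,dz\,d\eta+\iint[\psi(x-rz,z)-\psi(x,z)]\,\zeta(x)\,dx\,dz,$$

and the claim follows. ∎

Call a good cell *typical* if it is farther than $3r$ from every box boundary, and the cells within distance $2r$ that are not good have area at most $\eta_Nr^2$ and hold at most $\eta_ND$ nodes. By Markov's inequality, $\eta_N\to0$ can be chosen so that typical cells have total area $1-o(1)$. Nodes in typical cells have degree $(1+o(1))D$.

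An *ideal draw* consists of a uniform point $x\in\Omega$, the variables $n,z_1,\dots,z_n$, and an independent uniform node from each of the cells $Q_0\ni x$ and $Q_i\ni x+rz_i$, whenever such a node exists.

**Lemma 2.** *Let $k<\infty$. There is an event $\mathsf G$, determined by $x,n,(z_i)$ and an independent coin, with the following properties.*

*(i) On $\mathsf G$ the cells $Q_0,\dots,Q_n$ are distinct, good and in one box. The cell $Q_0$ is typical, and all of them are typical if $n\ge2$.*

*(ii) $\Pr(\mathsf G)\to1$, and $\Pr(\mathsf G\mid x,n=1)\to1$ uniformly for $x$ in typical cells.*

*(iii) The ideal draw can be coupled with an SGG iteration so that, on $\mathsf G$, its nodes are $s$ and the members of $\mathcal A$.*

*Proof.* Let $\mathsf G_0$ be the event that (i) holds and that every point of each $Q_i$ is within distance $r$ of every point of $Q_0$. This event satisfies (ii).

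Fix $n$, and take $(s,\mathcal A)$ compatible with $\mathsf G_0$, where $|\mathcal A|=n$. The probability that $\mathsf G_0$ occurs and produces $(s,\mathcal A)$ is

$$(1+o(1))\,\frac{e^{-k}(k^n+\mathbf 1_{n=1})}{ND^n},$$

uniformly in $(s,\mathcal A)$. When this is nonzero, the probability under SGG has the same asymptotics, because $s$ has degree $(1+o(1))D$.

Restrict $n$ to a sufficiently slowly growing range, and use the coin to discard a fraction $o(1)$ of the outcomes. The resulting sub-probability law is dominated by the SGG law, which gives the coupling. ∎

### B. Local Equilibrium

The next three lemmas are needed only in regime (A). Their constants are absolute.

**Lemma 3.** *For $k\le1/3$ there is a symmetric stationary law $\mu$ with full support and a density $\rho$ such that*

$$\mu((y,\infty))+\nu((y,\infty))\le C\rho(y),\qquad y\ge0,\tag{5}$$

*where $\nu$ is the law of $(\xi_0+\xi_1+Y_1)/2$. In particular, $\mu$ has uniformly exponential tails.*

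*Proof.* Let $\mathcal C$ be the set of symmetric laws satisfying the Hardy inequality $\int F^2d\mu\le\int F'^2d\mu$ for all $F\in C_b^1$ with $F(0)=0$. This set is nonempty, convex and weakly closed. It is compact, since second moments are at most one.

For a symmetric law, the best constant in this inequality equals the Poincaré constant. One direction uses $\operatorname{Var}F\le\int(F-F(0))^2d\mu$. For the other, apply the Poincaré inequality to the odd extensions of the two halves of $F$.

The constant of $Y_1$ is at most $1/3$. Indeed, for $y\ge0$ we have $F(y)^2\le y\int_0^yF'^2$ and $\int_y^1uf_Y(u)\,du\le f_Y(y)/3$. Poincaré constants are subadditive under convolution and scale quadratically. Hence $\nu$ has constant at most $7/12$ whenever $\mu\in\mathcal C$.

Summing over the Poisson sample size shows that the law of $(\xi_0,\xi_j,z_j)$ has density

$$w=e^{-k}+k\exp\big[-k\Pr(|\delta_2|>|\delta_1|\mid\xi_0,\delta_1)\big]\tag{6}$$

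with respect to that of $(\xi_0,\xi_1,z_1)$. It lies between $w_-=(1+k)e^{-k}$ and $w_+=k+e^{-k}$, and $(w_+/w_-)^2\le3/2$.

The right side of (2) therefore defines a measure $L\mu$, with $L$ continuous and $2w_-\le L\le2w_+$. The left side defines a measure $L'\nu$, with the same bounds on $L'$. This is because $\xi_0+\delta_1/2$ and $\xi_1-\delta_1/2$ both have law $\nu$.

Map $\mu$ to the normalisation of $(L'/L)\nu$. The image is symmetric and has Hardy constant at most $\frac32\cdot\frac7{12}<1$. The map is weakly continuous, since weak convergence of $\mu$ gives uniform convergence of the distribution function of $Y_1+\xi_1$, and hence of $w$. The Schauder–Tychonoff theorem gives a fixed point. Both $L\mu$ and $L'\nu$ have mass two, so they coincide there, and $\mu$ is stationary.

In particular,

$$\frac{w_-}{w_+}\le \frac{d\mu}{d\nu}\le \frac{w_+}{w_-}.$$

Thus $\mu$ has a density. Its support contains its own $1/2$-neighbourhood and is therefore $\mathbb R$.

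Finally, $Z=\xi_0+\xi_1$ has Hardy constant at most $2$. Testing with $\min\{(\cdot-y)_+,1/2\}$ for $y\ge0$ gives

$$\Pr(Z>y+\tfrac12)\le8\Pr(y\le Z\le y+\tfrac12)\le C\,\mathbb Ef_Y(y-Z).$$

Also $\Pr(Y_1>u)\le Cf_Y(u)$ for $u\ge-1/2$. Hence $\Pr(Z+Y_1>y)\le C\,\mathbb Ef_Y(y-Z)$. This bounds the tail of $\nu$ by its density, and (5) follows from the comparison of $\mu$ with $\nu$. ∎

Fix such a $\mu$. The following lemma controls the effect of choosing a partner other than the one chosen in equilibrium. Although the choice is discontinuous, the effect is quadratic in the distance from equilibrium.

**Lemma 4.** *Let $(m_y)_{y\in\mathbb R^2}$ be a measurable family of real functions with uniformly linear growth, vanishing for $y$ outside a bounded set. Put $W=\iint m_y^2\,d\mu\,dy$. For $x\in\mathbb R^2$, $y_i=x+rz_i$ and $\gamma\ge0$, define*

$$S_i=\int_{\xi_0}^{\xi_0+\delta_i/2}m_x+\int_{\xi_i}^{\xi_i-\delta_i/2}m_{y_i},\qquad R_i=S_i+\frac{\delta_i}2\big[m_{y_i}(\xi_i)-m_x(\xi_0)\big],$$

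$$\mathcal B=\max_{i\le n}\Big(\frac{\gamma^2\delta_i^2}4+\gamma R_i\Big)-\Big(\frac{\gamma^2\delta_j^2}4+\gamma R_j\Big).$$

*Then*

$$\int\mathbb ES_j\,dx=0,\qquad\int\mathbb E\frac{S_j^2}{|\delta_j|}\,dx\le CW,\qquad\int\mathbb E\mathcal B\,dx\le C_0k^2W.\tag{7}$$

*Proof.* For the identity, substitute $y=x+rz_j$ in the second integral of $S_j$, and apply (2) to an antiderivative of $m_y$.

Let $U$ be the sum of the unsigned integrals of $m_x^2$ and $m_{y_1}^2$ over the two intervals in $S_1$. Each interval has one endpoint of law $\mu$ and one of law $\nu$. By (5), it contains a given point $u$ with probability at most $C\rho(u)$. The same substitution therefore gives

$$\int\mathbb EU\,dx\le CW.\tag{8}$$

Since $S_1^2\le|\delta_1|U$ and $w$ is bounded, the second claim follows.

For the third claim, the case $\gamma=0$ is trivial, and otherwise we may rescale $m$ so that $\gamma=1$. Put $\Gamma=|\delta_1^2-\delta_2^2|/4$. Since $\mathbb E\,n(n-1)=k^2$,

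$$\mathbb E\mathcal B\le k^2\,\mathbb E\big(|R_1-R_2|-\Gamma\big)_+ .$$

Up to signs, $R_1-R_2$ is a sum of seven terms: four integrals, the two terms $\delta_im_{y_i}(\xi_i)/2$, and $(\delta_1-\delta_2)m_x(\xi_0)/2$. It suffices to bound $\mathbb E(|T|-\Gamma/7)_+$ for each such term $T$.

The variable $V_i=Y_i+\xi_i$ has density at most $C/(1+|u|)$ at $u$. Given $\xi_0$, the density $\tilde f$ of $|\delta_2|$ thus satisfies $\tilde f(u)\le C$ and $u\tilde f(u)\le C(1+|\xi_0|)$.

Suppose that $|T|=|\delta_1|b$, where $b\ge0$ does not depend on $(z_2,\xi_2)$. We have $4\Gamma\ge|\delta_1|\,\big||\delta_1|-|\delta_2|\big|$. The expectation over $(z_2,\xi_2)$ is therefore at most

$$|\delta_1|\int\Big(b-\frac{\big|u-|\delta_1|\big|}{28}\Big)_+\tilde f(u)\,du\le Cb^2\min\{|\delta_1|,\,1+|\xi_0|\}.\tag{9}$$

The first bound in the minimum uses $\tilde f\le C$. For the second, the left side is at most $56b^2$ if $|\delta_1|\le56b$. Otherwise $|\delta_1|\le2u$ wherever the integrand is positive.

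For the two integrals in $S_1$, we have $|\delta_1|b^2\le U$, so the first bound in (9) and (8) apply. For $b=|m_{y_1}(\xi_1)|/2$, use the second bound and the independence of $\xi_0$. The three terms with index $2$ are symmetric.

The last term contributes

$$|V_1-V_2|\Big(\frac{|m_x(\xi_0)|}2-\frac{|V_1+V_2-2\xi_0|}{28}\Big)_+ .$$

Bound $|V_1-V_2|$ by $|V_1|+|V_2|$, and in each summand integrate first over the other variable. Given $\xi_0$, the result is at most $Cm_x(\xi_0)^2$. Integrating over $\xi_0$ and $x$ completes the proof. ∎

We now fix

$$k_0=\min\{1/3,\,(8C_0)^{-1/2}\}.$$

For a good cell $Q$, divide $\mathbb R$ into $n_Q$ consecutive intervals $I_i=(b_{i-1},b_i]$ of equal $\mu$-measure, and let $q_i=\mathbb E[\xi_0\mid\xi_0\in I_i]$. Let $a_{(1)}\le a_{(2)}\le\cdots$ be the values in $Q$. Put $T_Q=a_{(i)}$ and $q=q_i$ on $I_i$, and define

$$\Phi_Q(a)=\sum_ia_{(i)}q_i .$$

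By the rearrangement inequality, $\Phi_Q$ is a maximum of linear functions of $a$.

**Lemma 5.** *If one value $A=T_Q(\xi)$ is changed to $A'$, then for every $\xi'\in\mathbb R$ the change in $\Phi_Q$ is at least*

$$(A'-A)\xi'-\int_\xi^{\xi'}(T_Q(u)-A)\,du-|A'-A|\,\varepsilon_Q(\xi,\xi'),$$

*where $\varepsilon_Q(\xi,\xi')$ is the supremum of $|u-q(u)|$ over $u$ between $\xi$ and $\xi'$. Moreover $\varepsilon_Q\le C(1+|\xi|+|\xi'|)$, and $\varepsilon_Q\to0$ pointwise as $n_Q\to\infty$.*

*Proof.* By symmetry assume $A'>A$. Let $i(y)$ count the original values below $y$. The change in $\Phi_Q$ is $\int_A^{A'}q_{i(y)}\,dy$.

Put $\zeta(y)=\min\{b_{i(y)},\max(\xi,\xi')\}$. The first two terms of the claimed bound are at most

$$(A'-A)\xi+\int_\xi^{\max(\xi,\xi')}(A'-T_Q(u))_+\,du=\int_A^{A'}\zeta(y)\,dy .$$

The point $\zeta(y)$ lies between $\xi$ and $\xi'$, and $q_{i(y)}\ge q(\zeta(y))\ge\zeta(y)-\varepsilon_Q$. This proves the inequality.

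By (5), $q(u)\le\mathbb E[\xi_0\mid\xi_0>u]\le|u|+C$, and a symmetric lower bound holds. Convergence to zero follows from the full support of $\mu$. ∎

### C. Asymptotic Convergence Analysis

We first consider initial data with a macroscopic profile.

**Theorem 1.** *Suppose that $\|a(0)-Pu_0\|\to0$ for some $u_0\in L^2(\Omega)$, and that $lh\to\tau<\infty$.*

*(i) In regime (A), $\mathbb E\|a(l)-Pe^{\kappa(k)\tau\Delta}u_0\|^2\to0$.*

*(ii) If $k\in[0,\infty]$ and $\theta\to\theta_\infty\in[0,1/2]$, then, with $u=e^{\sigma(k)\tau\Delta}u_0$,*

$$\limsup_{N\to\infty}\mathbb E\|a(l)-Pu\|^2\le\frac{\theta_\infty}{1-\theta_\infty}\big(\|u_0\|_2^2-\|u\|_2^2\big).$$

*Proof.* Put $(\chi,\vartheta)=(\kappa(k),0)$ for (i), and $(\chi,\vartheta)=(\sigma(k),\theta_\infty/(1-\theta_\infty))$ for (ii).

*Step 1: reduction to one iteration.* Let $v$ be smooth in time and on $\overline\Omega$. We shall construct a function $H=\frac12\|a-v\|^2+o(1)$ whose expected change in one iteration from $a$ is at most

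$$h\Big\{-\!\int\partial_\tau v\,(Ja-v)-\chi\!\int\nabla v\cdot\nabla(Ja-v)+\vartheta\chi\!\int|\nabla v|^2+o(1)(1+\mathcal E(a))\Big\}.\tag{10}$$

The errors are uniform for bounded times and bounded $\|a\|$. Constants may now depend on $v$. Where Lemma 1 is used, uniformity in time follows by passing to convergent subsequences of times.

To see that (10) suffices, approximate $u_0$ by a finite sum of eigenfunctions and take its heat evolution. Obtain $v$ by replacing each eigenfunction with a smooth function within $\eta$ of it in $H^1$. By the weak form of the heat equation and Lemma 1(a), the first two terms in (10) sum to $O(\eta)(1+\mathcal E(a))$.

Sum over the iterations using (3). Let $N\to\infty$, then $\eta\to0$, and then remove the approximation of $u_0$. The heat flow satisfies $2\chi\int_0^\tau\|\nabla u\|_2^2=\|u_0\|_2^2-\|u(\tau)\|_2^2$, and both claims follow.

By Lemma 1(b), the time dependence of $v$ supplies the first term of (10). It remains to estimate the change at frozen time. Let $g$ denote $\nabla v$ at the centre of the box under consideration. Put $\gamma=r|g|$ and $e=g/|g|$, with $e$ arbitrary if $g=0$. The change in $\frac N2\|a-v\|^2$ is

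$$-\theta(1-\theta)\alpha^2+\theta\alpha(v_t-v_s).\tag{11}$$

*Step 2: part (ii).* Take $H=\frac12\|a-v\|^2$. If $k<\infty$, put $k'=k$ and $\mathcal A'=\mathcal A$.

If $k=\infty$, fix a finite $k'$ and form $\mathcal A'$ by keeping each sampled neighbour with probability $k'/(pD)$. If none is kept, use one uniform member of $\mathcal A$. In both cases $\mathcal A'\subset\mathcal A$ is an SGG sample with limiting intensity $k'$.

Couple $\mathcal A'$ with an ideal draw. On $\mathsf G$, choose the index $i$ that maximises $|Y_i|$, let $b=\gamma Y_i$, and let $\alpha'$ be the actual discrepancy of that candidate. Off $\mathsf G$, put $b=\alpha'=0$. Let $\beta=\max_{t\in\mathcal A}|v_t-v_s|$. Then $|\alpha'|\le|\alpha|$, and

$$\mathbb E\beta^2,\ \mathbb Eb^2\le\frac{r^2\sigma(k)}4\int|\nabla v|^2+o(r^2).\tag{12}$$

For $k=\infty$, the bound on $\beta$ is just $\beta\le r|\nabla v(x_s)|+o(r)$.

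On $\mathsf G$, the conditional mean of $\alpha'$ given the ideal positions is $\hat a(x+rz_i)-\hat a(x)$. Reflection symmetry gives $\mathbb E[Y_iz_i]=e\,\sigma(k')/4$. Lemma 1(c) therefore yields

$$\mathbb E[b\alpha']=\frac{r^2\sigma(k')}4\int\nabla v\cdot\nabla Ja+o(r^2)\,\mathcal E(a)^{1/2}.\tag{13}$$

Completing the square shows that (11) is at most

$$\theta\Big[\frac{(\beta+|b|)^2}{4(1-\theta)}-b\alpha'\Big].$$

Insert (12) and (13), and let $k'\to\infty$ if $k=\infty$. This gives (10).

*Step 3: a pathwise bound for part (i).* Take

$$H=\frac12\|a-v\|^2-\frac1N\sum_{Q\text{ good}}\gamma_Q\Phi_Q(a),$$

where $\gamma_Q$ is the value of $\gamma$ in the box containing $Q$. By Cauchy–Schwarz, the correction is $O(r)$, and its change through time dependence is $O(rh)$ per iteration. Let $X$ be $N$ times the change in $H$ at frozen time.

Write $q_s$ for the coefficient of node $s$ in $\Phi_Q$, and put $q_s=0$ outside good cells. Convexity and (11) give

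$$X\le-\frac{\alpha^2}4+Cr|\alpha|(1+|q_s|+|q_t|)\le Cr^2\Big(1+q_s^2+\max_{t\in\mathcal A}q_t^2\Big).$$

The last bracket is bounded in $L^2$. Indeed, $N^{-1}\sum_sq_s^4\le\mathbb E\xi_0^4$, and each node belongs to $\mathcal A$ with probability at most $C/N$. Hence $\mathbb E[X;\mathsf G^c]\le o(r^2)$.

On $\mathsf G$, use $\xi_i$ to draw the node from $Q_i$: take the node whose rank is the index of the quantile interval containing $\xi_i$. This node is uniform in $Q_i$ and has value $T_{Q_i}(\xi_i)$. Define

$$m_Q(\xi)=T_Q(\xi)-a_Q-\gamma_Q\xi,$$

which has mean zero under $\mu$. The actual discrepancy of candidate $i$ is $\alpha_i=\gamma\delta_i+\omega_i$, where

$$\omega_i=m_{Q_i}(\xi_i)-m_{Q_0}(\xi_0)+d_i,\qquad d_i=a_{Q_i}-a_{Q_0}-\gamma Y_i .$$

Use the notation of Lemma 4, with $m_y=m_Q$ for $y\in Q$.

Suppose that the algorithm chooses candidate $i$. Apply Lemma 5 to the two cells, with target points $\xi_0+\delta_i/2$ and $\xi_i-\delta_i/2$. The first target exceeds the second by $Y_i$. The change in $\Phi_{Q_0}+\Phi_{Q_i}$ is therefore at least

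$$\frac{\alpha_iY_i}2-\frac{\gamma\delta_i^2}4-R_i-\frac{|\alpha_i|}2\big(\varepsilon_{Q_0}+\varepsilon_{Q_i}\big).$$

Since $v_t-v_s=\gamma Y_i+o(r)$, the first term cancels the linear term in (11). Thus

$$X\le-\frac{\alpha_i^2}4+\frac{\gamma^2\delta_i^2}4+\gamma R_i+\mathrm{err}.$$

Here $\mathbb E[|\mathrm{err}|;\mathsf G]\le o(r^2)\mathcal E(a)^{1/2}$. This follows from Cauchy–Schwarz and Lemma 5, after summing the squared errors $\varepsilon_Q^2$ over all candidates and using dominated convergence.

The greedy rule gives $|\alpha_i|\ge|\alpha_j|$, where $j$ maximises $|\delta_j|$. By the definitions of $\mathcal B$, $R_j$ and $\omega_j$,

$$X\le-\frac{\omega_j^2}4+\mathcal B+\gamma S_j-\frac{\gamma\delta_jd_j}2+\mathrm{err}\qquad\text{on }\mathsf G.\tag{14}$$

*Step 4: expectations in (14).* Let $W_{\rm typ}$ and $W_{\rm good}$ be the sums of $|Q|\int m_Q^2\,d\mu$ over typical and good cells, respectively.

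The $\xi_i$ are independent of the ideal positions and of $\mathsf G$. On $\mathsf G\cap\{n=1\}$, the conditional mean of $\omega_j^2$ is therefore at least $\int m_{Q_0}^2d\mu$. Given $x$ in a typical cell, this event has probability at least $1/2$ for large $N$. Hence

$$\mathbb E[\omega_j^2/4;\mathsf G]\ge W_{\rm typ}/8.$$

We have $\mathcal B\ge0$, with equality when $n=1$. Apply Lemma 4 to each box, setting $m_y=0$ outside its typical cells. This gives $\mathbb E[\mathcal B;\mathsf G]\le C_0k^2W_{\rm typ}$. Since $k\le k_0$, the first two terms of (14) have nonpositive total expectation.

Next apply Lemma 4 to each box, setting $m_y=0$ outside its good cells. The full integral of $\mathbb ES_j$ is zero. Restricting to $x$ in the box and to $\mathsf G$ removes from its support a set whose measure, summed over boxes, is $o(1)$. By Cauchy–Schwarz and the second bound in (7),

$$\big|\mathbb E[\gamma S_j;\mathsf G]\big|\le o(r)\,W_{\rm good}^{1/2}\le o(r^2)(1+\mathcal E(a)),$$

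where the last step uses Lemma 1(a).

Finally, by (6), the signed measure $\mathbb E[|g|\delta_j;\mathsf G,x\in dx,z_j\in dz]$ has a bounded density. It converges in $L^2$ to

$$\psi(x,z)=\pi^{-1}|\nabla v(x)|\,\mathbb E[\delta_1w\mid z_1=z],$$

with $e$ taken along $\nabla v(x)$. Reflection symmetry gives $\int\psi\,z\,dz=\kappa\nabla v/4$. By Lemma 1(c),

$$\mathbb E[\gamma\delta_jd_j;\mathsf G]=\frac{r^2\kappa}4\int\nabla v\cdot\nabla(Ja-v)+o(r^2)(1+\mathcal E(a)).$$

Since $h=r^2/(8N)$, these estimates prove (10). ∎

The assumption on the initial data can now be removed.

**Theorem 2.** *In regimes (A) and (B), for every $\tau>0$,*

$$\sup_{\|a(0)\|\le1}\mathbb E\big\|a(\lfloor\tau/h\rfloor)-Pe^{\chi\tau\Delta}P^*a(0)\big\|^2\longrightarrow0 .$$

*Proof.* First suppose that $\mathcal E(a(0))$ is bounded. By Lemma 1(a) and Rellich's theorem, every subsequence has a further subsequence on which $Ja(0)\to u_0$ in $L^2$. Then $\|a(0)-Pu_0\|\to0$, and $P^*a(0)\to u_0$ weakly. The heat semigroup is compact, so Theorem 1 proves the claim. The same argument gives uniformity for $\tau$ in compact subsets of $(0,\infty)$.

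For general data, fix a small $\eta>0$. By (3), there is $l_0\le\eta/h$ with $\mathbb E\,\mathcal E(a(l_0))\le1/\eta$. With probability at least $1-\eta$ we have $\mathcal E(a(l_0))\le\eta^{-2}$, and the first case applies from iteration $l_0$.

For smooth $\varphi$, one iteration changes $\langle a,\varphi\rangle$ by at most $C_\varphi\theta r|\alpha|/N$. Cauchy–Schwarz and (3) give

$$\mathbb E\big|\langle a(l_0)-a(0),P\varphi\rangle\big|\le C_\varphi\sqrt\eta+o(1).$$

For $\tau>0$, the operator $e^{\chi\tau\Delta}$ is norm-continuous in $\tau$. It is also a norm limit of finite-rank operators defined by smooth test functions. Replacing $a(l_0)$ by $a(0)$, and $\tau-l_0h$ by $\tau$, therefore causes an error that vanishes as $N\to\infty$ and then $\eta\to0$. All the vectors involved are bounded, so the convergence holds in mean square. ∎

*Remark 1.* Theorem 2 covers smooth fields, normalised spikes and random fields alike. The partner selection is nonlinear, but in the limit it affects only the number $\chi$.

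### D. Convergence Rate Analysis

#### 1) Effect of the sampling probability

**Theorem 3.** *There is $c_*>0$ such that $\kappa(k)=1+c_*k^2+o(k^2)$ as $k\to0$. The function $\sigma$ increases strictly from $1$ to $4$, and*

$$\sigma(k)=4+e^{-k}-8\int_0^1y\,e^{-kF(y)}dy,\qquad F(y)=\frac2\pi\Big(\arccos y-y\sqrt{1-y^2}\Big).$$

*As $k\to\infty$, $4-\sigma(k)=\Theta(k^{-2/3})$.*

*Proof.* We have $F(y)=\Pr(|Y_1|>y)$ and

$$\Pr\Big(\max_{i\le n}|Y_i|>y\Big)=1-e^{-kF(y)}+e^{-k}F(y).$$

This increases strictly in $k$ for $0<y<1$, and integration gives the formula. The asymptotic estimate follows because $F(y)$ is of order $(1-y)^{3/2}$.

As $k\to0$, the proof of Lemma 3 shows that every weak limit of $\mu$ is a fixed point of $\mu\mapsto\nu$. On centred laws, this map contracts the quadratic Wasserstein distance by $1/\sqrt2$. It also preserves log-concavity. The limit $\mu_0$ is therefore unique, and it is log-concave.

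Conditionally on $n=1$, we have $4\mathbb E[\delta_jY_j]=1$ for every $\mu$. Uniform exponential tails now give the expansion, with $2c_*=4\mathbb E[\delta_jY_j\mid n=2]-1$ evaluated under $\mu_0$. Write $V_i=Y_i+\xi_i$ and factorise $\delta_1^2-\delta_2^2$ to obtain

$$2c_*=\mathbb E\big[|\delta_1+\delta_2|(Y_1-Y_2)\operatorname{sgn}(V_1-V_2)\big]+\mathbb E\big[|V_1-V_2|(Y_1+Y_2)\operatorname{sgn}(V_1+V_2-2\xi_0)\big].$$

Each $Y_i$ may be replaced by $\phi(V_i)=\mathbb E[Y_i\mid V_i]$. Efron's theorem [15] states that, for two independent variables with log-concave densities, the conditional mean of either is nondecreasing in their sum. Thus $\phi$ is nondecreasing. It is also odd, and it is nonconstant because $\mathbb E[Y_1V_1]=1/4$.

The first expectation is therefore positive. In the second, both $\phi(V_1)+\phi(V_2)$ and the mean of the sign over $\xi_0$ weakly share the sign of $V_1+V_2$. That expectation is nonnegative. ∎

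#### 2) Averaging time

**Theorem 4.** *In regimes (A) and (B), Eq. (1) holds uniformly in $0<\epsilon\le1/2$.*

*Proof.* We may assume $\bar a=0$. Fix $\tau>0$ and put $\varrho=e^{-\chi\lambda_1\tau}$.

The images under $P$ of finitely many orthonormal eigenfunctions are asymptotically orthonormal, and $P1=1$. The remaining terms of the eigenfunction expansion are uniformly small, since $P$ is bounded. On mean-zero vectors we therefore have, in operator norm,

$$Pe^{\chi\tau\Delta}P^*=\varrho\Pi+K+o(1).$$

Here $\Pi$ is a nonzero orthogonal projection, $K\Pi=\Pi K=0$, and $\|K\|\le\varrho'$ for a constant $\varrho'<\varrho$.

Divide the iterations into epochs of length $\lfloor\tau/h\rfloor$. Call an epoch from $a$ to $a'$ successful if

$$\|a'-(\varrho\Pi+K)a\|\le\eta\|a\|.$$

By Theorem 2 and scale invariance, for each fixed $\eta>0$ its conditional failure probability is at most some $\pi_N\to0$.

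Put $m_\epsilon=\log\epsilon^{-1}/(\chi\lambda_1\tau)$, so that $\varrho^{m_\epsilon}=\epsilon$. Fix $0<\zeta<1/4$, and take $\eta$ small in terms of $\zeta$ and $\tau$.

For the upper bound, a successful epoch multiplies the error by at most $\varrho+\eta$, and no epoch increases it. Let $m\ge(1+3\zeta)m_\epsilon$. For large $N$, more than $\zeta m$ of the first $m$ epochs fail with probability at most $2^m\pi_N^{\zeta m}\le\varrho^m\le\epsilon$. Otherwise the relative error is at most $(\varrho+\eta)^{(1-\zeta)m}<\epsilon$.

For the lower bound, suppose that $\|(I-\Pi)a\|\le\|\Pi a\|$. A successful epoch gives

$$\|\Pi a'\|\ge(\varrho-2\eta)\|\Pi a\|,\qquad\|(I-\Pi)a'\|\le(\varrho'+2\eta)\|\Pi a\|,$$

so this cone is preserved. Start in the range of $\Pi$, and let $m\le(1-\zeta)m_\epsilon$. All $m$ epochs succeed with probability at least $(1-\pi_N)^m>\epsilon$. The relative error is then at least $(\varrho-2\eta)^m\ge\epsilon$.

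Thus $T_{ave}(\epsilon)/\lfloor\tau/h\rfloor$ lies between $(1-\zeta)m_\epsilon-1$ and $(1+3\zeta)m_\epsilon+1$, for all $N$ beyond a threshold independent of $\epsilon$. Let $\zeta$ and $\tau$ tend to zero. ∎

*Remark 2.* Suppose that an exchange costs one unit and each additional reply costs $c>0$. For finite $k$ in either regime, the expected cost of $T_{ave}(\epsilon)$ iterations, relative to randomised gossip with the same weight, tends to

$$\frac{1+c\,(k+e^{-k}-1)}{\chi}.$$

For the unmodified algorithm, sufficiently small $k>0$ saves communication if $c<2c_*$ and wastes it if $c>2c_*$. In regime (B) the optimal $k$ is finite, and every fixed $p>0$ has the same asymptotic averaging time as $p=1$.

### E. Convergence Rate Comparison

The last result concerns the unmodified algorithm with any $p$, including greedy gossip. Its hypothesis holds for two equal square rooms joined by a sufficiently small square passage. It does not hold for the unit square.

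**Theorem 5.** *Let $\theta=1/2$, let $p$ be arbitrary, and suppose that $\lambda_2>16\lambda_1$. There are absolute constants $c,C>0$ such that, with probability tending to one,*

$$c\,\frac{N\log\epsilon^{-1}}{\lambda_1r^2}\le T_{ave}(\epsilon)\le C\,\frac{N\log\epsilon^{-1}}{\lambda_1r^2}\qquad\text{for all }0<\epsilon\le\tfrac12 .$$

*The upper bound does not need the assumption on $\lambda_2$.*

*Proof.* By passing to subsequences, assume $pD\to k$, and write $\sigma=\sigma(k)\in[1,4]$. Take $\bar a=0$.

Suppose that $\mathcal E(a)$ is bounded and $Ja\to f$ weakly in $H^1$. In Step 2 of Theorem 1, $\alpha^2\ge2b\alpha'-b^2$. Apply (12) and (13), let $k'\to k$, and let $v\to f$ in $H^1$. This gives

$$\liminf4\mathcal E(a)\ge\sigma\int|\nabla f|^2.\tag{15}$$

By Lemma 1(a) and compactness, $4\mathcal E(a)\ge\frac12\lambda_1\|a\|^2$ for all mean-zero $a$ once $N$ is large. Hence $\mathbb E\|a(l)\|^2\le(1-h\lambda_1/2)^l\|a(0)\|^2$, and Markov's inequality gives the upper bound.

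For the lower bound, choose $\Lambda\in(\lambda_1,2\lambda_1)$ and $\Lambda'\in(16\Lambda,\lambda_2)$. Choose a smooth, mean-zero, normalised $\varphi$ so close in $H^1$ to the first eigenfunction that $\int|\nabla\varphi|^2<\Lambda$ and

$$\int|\nabla f|^2\ge\Lambda'\Big[\|f\|_2^2-\Big(\int f\varphi\Big)^2\Big]$$

for every mean-zero $f\in H^1$.

Let $\varphi_N$ be its centred and normalised vector of node values. Put $X=\langle a,\varphi_N\rangle$ and $Z^2=\|a\|^2-X^2$. For large $N$ and every mean-zero $a$,

$$\mathcal E(a)\ge4\sigma\Lambda Z^2 .$$

Otherwise, a sequence of unit vectors violating this inequality would have bounded $\mathcal E$. A subsequence of their interpolants would converge to a mean-zero unit function, contradicting (15) and the choice of $\varphi$.

By (12) and Cauchy–Schwarz, the expected absolute change in $X$ in one iteration is at most $2h\sqrt{\sigma\Lambda\mathcal E(a)}$. Consider

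$$G=X^2-Z^2=2X^2-\|a\|^2.$$

Its expected change is at least

$$4h\mathcal E-8h|X|\sqrt{\sigma\Lambda\mathcal E}\ \ge\ 2h\mathcal E-8h\sigma\Lambda X^2\ \ge\ -8h\sigma\Lambda\,G .$$

Starting from $a(0)=\varphi_N$, we obtain

$$\mathbb E\|a(l)\|^2\ge\mathbb EG(a(l))\ge(1-64h\lambda_1)^l .$$

Since $\|a(l)\|\le1$, we have $\Pr(\|a(l)\|\ge\epsilon)\ge\mathbb E\|a(l)\|^2-\epsilon^2$. For $\epsilon\le1/2$, this exceeds $\epsilon$ whenever $(1-64h\lambda_1)^l\ge\epsilon^{1/3}$. The lower bound follows. ∎

*Remark 3.* In these regions, greedy gossip gains at most a constant factor over randomised gossip, even when $\epsilon$ decreases arbitrarily fast with $N$. If every reply is counted, any fixed $p>0$ costs a factor of order $D$ more than $p=0$.

## IV. Conclusions

On the random geometric networks considered here, SGG has a linear heat-equation limit when sampling is light or the averaging weight vanishes. The diffusivity determines the averaging time at every accuracy $\epsilon\le1/2$, and with it the tradeoff between sampling and communication. For the unmodified algorithm with arbitrary sampling, the averaging time is determined up to absolute constants in regions with $\lambda_2>16\lambda_1$.

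The exact limit for $\theta=1/2$ and large $k$, which is the setting of most simulations in [3], remains open. The proof uses small $k$ to construct the stationary law and to absorb $\mathcal B$ into $\omega_j^2/4$ in (14). Both steps concern only the local model of Sec. II-C, so extending them would enlarge the range of the exact limit.
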